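# Data-Free Pruning of Deep Networks – The Exact Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bar and Giryes used sketching to argue, for linear models, that a good sparse mask can be chosen without data. We determine how many weights such a mask needs in deep ReLU networks. Suppose that a task is solved by a sufficiently deep network of width $n$ and fan-in $n^\alpha$, which has $n^{1+\alpha}$ weights per layer. We show that the smallest data-free mask of nearly the same depth, and of any width, has $n^{e(\alpha)+o(1)}$ weights, where
$$e(\alpha)=\min_{j\in\{1,2,\dots\}}\Big(1+j\alpha+\frac{1-\alpha}{j}\Big).$$
For $\alpha\ge1/3$ the exponent is $2$, so pruning without data saves essentially nothing. As $\alpha\to0$ it tends to $1$, so data is nearly unnecessary. The optimal mask addresses each neuron by a short sketch of a path and represents all the sparse networks exactly. Polynomially smaller masks stay at chance accuracy on some task, however they are trained. Random pruning needs $n^{2-o(1)}$ weights for every $\alpha$.

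## 1 Introduction

Pruning at initialization fixes the sparsity pattern of a network before training starts. The lottery ticket hypothesis [2] suggests that very sparse patterns can be as accurate as the dense network. The original search for these patterns trains on the data many times, yet there is evidence that the data plays a small role. SynFlow [5] uses no data, and other methods barely change when their data is corrupted [6].

Bar and Giryes [1] gave an explanation for linear models. They identified pruning with the sketching algorithm of [8], and bounded the error of a mask that is drawn from the initial weights and random data and then applied to the trained weights. They left deeper models and other sketches open.

In this work we study the question behind their analysis. If a task is solved by some sparse deep network, which we call a ticket, how large must a mask be when it is chosen without seeing the task?

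A linear model cannot answer this, since each of its weights is tied to one input. A hidden neuron has no fixed meaning. Training can decide what it computes, and several neurons can compute the same thing. This freedom may substitute for knowing the wiring of the ticket.

We find exactly how far it does. Our upper bound clones each neuron of the ticket and stores the clone at an address that sketches the last $j$ neurons on a path coming down from the output. The addresses of adjacent clones overlap in $j-1$ symbols, whatever the ticket is. Hence one fixed mask contains all the required connections.

The lower bound is the harder part, because a trained network need not imitate the ticket. We construct tasks on which any ReLU network that beats chance with little spare depth must contain many consecutive layers of clones. We then show that no fixed mask can hold such clones more economically than the path sketch.

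Our main contributions are (i) an explicit data-free mask that represents every ticket, with additive extra depth that does not depend on the ticket's depth; (ii) a matching lower bound for all masks, weights and training algorithms; (iii) the resulting exponent, with a threshold at fan-in $n^{1/3}$ and a staircase dependence on width; and (iv) a polynomial gap between the best data-free mask and random pruning.

## 2 Related Work

SNIP [3], GraSP [4] and SynFlow [5] prune by scoring the initial weights. Their masks can often be shuffled within layers at little cost [6], [7]. Pham et al. [10] describe such masks through graphon limits. Gadhikar et al. [11] show that a random mask contains a given target if the network is widened. For small densities the widening is of the order of the inverse density, so the mask is no smaller than a dense copy of the target.

The closest barrier is due to Kumar, Luo and Sellke [9]. They show that robust interpolation of noisy labels is governed by the number of weights plus the information that the mask has about the data. This accounts for a logarithmic advantage of data-dependent masks. Our separation is polynomial and concerns noiseless tasks.

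Fixed sparse patterns are known to be universal when the depth may be multiplied. Examples are universal circuits [14], rearrangeable networks [15] and kaleidoscope matrices [12]. The last replace one sparse layer by at least logarithmically many layers. Cook and Hoover [16] and Meyer auf der Heide [17] reduce the slowdown to a constant factor by recomputing values in several places. Our clones follow that idea, but they need no routing layers between the layers of the ticket. Universal graphs [18] treat the case without clones. Our mask is a block de Bruijn pattern, of the same family as butterfly and Monarch matrices [12], [13], and its input stage uses two-phase routing [19].

The lower bound borrows two ideas. The first, from Safran's depth hierarchy [20], is to place the data in nested small cells, so that a network loses one layer of nonlinearity at each scale. We use it to constrain the wiring as well as the depth. The second is the disjointness lemma of Erdős and Tetali [21]. All the arguments we need are proved below.

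## 3 Path Sketching and Pruning at Initialization

**Notations.** Let $\sigma(t)=\max(t,0)$ and $[q]=\{1,\dots,q\}$. The norm $\|\cdot\|$ is the maximum norm.

A *mask* $M$ is a layered graph with $n$ inputs, one output, and edges between consecutive layers. Its *size* $|M|$ is its number of edges, its *depth* is its number of edge layers, and its *width* is the size of its largest layer, including the input layer. A neuron *reads* its neighbours in the layer below, and $\deg v$ is the number of neurons that $v$ reads.

Given real weights and biases $w$, the network $f_{M,w}$ applies $\sigma$ at the hidden neurons and has an affine output. An *$(n,k,L)$-ticket* is such a network with depth $L$, width $n$ and $\deg v\le k$ for all $v$. It keeps at most $nk$ of the $n^2$ weights in a layer.

**Problem statement.** A *task* is a distribution of pairs $(x,y)\in\mathbb R^n\times\{\pm1\}$. A ticket $f$ *solves* it if $yf(x)>0$ almost surely. The accuracy of a mask is that of its best weights,
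$$\operatorname{acc}(M)=\sup_w\Pr[\,y f_{M,w}(x)>0\,].$$
A *data-free method* is a distribution over masks that does not depend on the task. It may depend on $n,k,L$, on an initialization and on synthetic data.

Let $S^\star(n,k,L,\tau)$ be the least $S$ for which some data-free method has the following two properties.

- Its masks have size at most $S$ and depth at most $L+\tau$.
- On every task solved by an $(n,k,L)$-ticket, $\operatorname{acc}(M)\ge0.51$ with probability at least $0.01$.

These weak requirements strengthen the lower bound. Our upper bound has accuracy $1$ with probability $1$.

**Connecting path sketches and masks.** For an integer $j\ge1$, set
$$N_j=nk^{j-1},\qquad S_j=N_j^{1+1/j}=nk^j(n/k)^{1/j}.\tag{1}$$
A ticket has at most $N_j$ downward paths of $j$ neurons that start in a given layer. We hash each neuron to one of about $N_j^{1/j}$ symbols, so that the word of $j$ symbols along a path nearly identifies its last neuron. Moving the path down one layer drops the first symbol and appends a new one. Algorithm 1 keeps exactly these connections.

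> **Algorithm 1: The path sketch mask $M_j$.**
>
> **Input:** $n,k,L,j$.
>
> 1. Set $q=\lceil4N_j^{1/j}\rceil$, $R=\ln\big(2j(L+2j)q^j\big)$ and $B=2\lceil2+2R\rceil$.
> 2. Create $L+2j-1$ hidden layers. Each has a bucket of $B$ neurons for every word in $[q]^j$.
> 3. Give the inputs distinct words. In the first hidden layer, each bucket reads the input with its word, if there is one.
> 4. In later hidden layers, bucket $(c_1,\dots,c_j)$ reads all neurons of the buckets $(c_2,\dots,c_j,c)$, $c\in[q]$.
> 5. The output reads the whole last hidden layer.
>
> **Output:** The mask $M_j$.

## 4 The Size of Data-Free Masks

All proofs are in the appendix. We first show that the mask of Algorithm 1 serves all tickets.

**Theorem 4.1.** *Let $2\le k\le n$ and $j,L\ge1$. The mask $M_j$ has depth $L+2j$, width at most $5^jBN_j$ and size at most $(L+2j)5^{j+1}B^2S_j$, where $B=O(j\log(nL))$. For every $(n,k,L)$-ticket $f$ there are weights $w$ with $f_{M_j,w}=f$ on $\mathbb R^n$.*

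The $2j$ extra layers only distribute the inputs. Each layer of the ticket is simulated by a single layer of the mask.

Next, we show that every successful mask is nearly as wide and as large as one of the $M_j$.

**Theorem 4.2.** *Let $\Lambda=\lceil100L\ln n\rceil^{50}$. Suppose that $\Lambda\le k\le n^{1/3}$ and that $\tau\ge0$ is an integer with $L\ge15(\tau+1)\log_kn$. There is a distribution over tasks, each solved by an $(n,k,L)$-ticket, such that every mask $M$ of depth at most $L+\tau$ satisfies at least one of the following.*

*(a) For some $j\ge1$, $M$ has width at least $N_j/\Lambda^j$ and size at least $S_j/\Lambda^j$.*

*(b) With probability at least $1-1/n$ over the task, $\operatorname{acc}(M)\le\frac12+\frac1n$.*

There is no assumption on the magnitude of the weights or on how they are found. Together the two theorems give our main result.

**Theorem 4.3.** *Fix $\alpha\in(0,1)$ and let $n\to\infty$, with $k=\lfloor n^\alpha\rfloor$, $L=n^{o(1)}$ and $2\lceil\alpha^{-1/2}\rceil\le\tau\le\alpha L/50-1$. Then*
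$$S^\star(n,k,L,\tau)=n^{e(\alpha)+o(1)},\qquad e(\alpha)=\min_{j\ge1}\Big(1+j\alpha+\frac{1-\alpha}j\Big).$$
*If the width is limited to $n^\omega$, where $\omega>1$ and $(\omega-1)/\alpha$ is not an integer, the same holds with the minimum restricted to $1+(j-1)\alpha<\omega$.*

The depth $L$ may be a constant. Table 1 lists some values.

| $\alpha$ | Ticket | Best data-free mask | Optimal $j$ | Random pruning |
|---|---|---|---|---|
| $\ge1/3$ | $1+\alpha$ | 2 | 1 | 2 |
| $1/5$ | 1.2 | 1.8 | 2 | 2 |
| $1/10$ | 1.1 | 1.6 | 3 | 2 |
| $1/50$ | 1.02 | 1.28 | 7 | 2 |

*Table 1. Exponent of $n$ in the number of weights. The last column is from Theorem 5.1.*

Note that $e(\alpha)=2$ exactly when $\alpha\ge1/3$. Tickets of density $n^{-2/3}$ can therefore force a data-free mask to be essentially as large as the dense network, at any width.

For sparser tickets, width substitutes for data, and it does so in steps. Widening gives no polynomial gain until the width reaches $nk$. The next gains come at $nk^2$, $nk^3$, and so on, up to the optimal $j$.

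The bounds also meet for subpolynomial fan-in. Assume the hypotheses of Theorem 4.2, with $\ln\Lambda=o(\ln k)$, $\ln k=o(\ln n)$ and $\tau\ge2\lceil\sqrt{\log_kn}\rceil$. Then
$$S^\star=n\exp\Big((2+o(1))\sqrt{\ln k\,\ln n}\Big).\tag{2}$$
In this regime, ignoring the data costs only a factor $n^{o(1)}$.

## 5 Consequences for Existing Pruning Methods

### 5.1 SynFlow and Pruning With Random Data

SynFlow and magnitude pruning at initialization are data-free. So are SNIP and GraSP when run on synthetic data, and the randomized versions proposed in [1]. Theorem 4.2 applies to all of them.

For example, take $k=n^\alpha$ and let the dense network be at most $n^{o(1)}$ times wider than the ticket. On the hard tasks these methods must keep $n^{2-o(1)}$ weights to beat chance, although $n^{1+\alpha+o(1)}$ weights suffice. This is consistent with [1, Theorem 4.4], which concerns a linear model and depends on the ratio between its trained and initial weights.

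### 5.2 Random Pruning

The usual baseline keeps each edge independently, with a probability that may depend on the layer.

**Theorem 5.1.** *Assume the hypotheses of Theorem 4.2. Apply random pruning to a dense network of depth at most $L+\tau$ and width at most $n^2$. If $\mathbb E|M|<n^2/\Lambda$, then $\operatorname{acc}(M)\le\frac12+\frac1n$ with probability at least $1-1/n$ over the mask and the task.*

For $\alpha<1/3$, the optimal mask $M_j$ represents every ticket exactly. Redrawing its edges with the same layerwise densities reduces it to chance. Thus the wiring of a mask can matter even when it carries no information about the data.

## 6 Conclusion and Future Work

We determined the exponent of the number of weights needed to prune a deep ReLU network without data. The answer supports data independence for very sparse tickets inside sufficiently wide networks. It rules it out, in the worst case, once the fan-in reaches $n^{1/3}$.

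**Limitation.** The positive statements concern representation. We do not show that gradient descent finds the weights of Theorem 4.1, or the tickets of the hard tasks. These tasks have extremely small margins, and we do not know whether the exponent persists at inverse polynomial margins. The results are asymptotic, and the power in $\Lambda$ is not optimized. Some limit on the extra depth is necessary [12], and the full trade-off between size and depth remains open.

## Appendix A: Useful Lemmas and Proofs

We use one concentration inequality throughout.

**Lemma A.1.** *If $Z$ is a sum of independent variables with values in $[0,\rho]$, then $\Pr[Z>2\mathbb EZ+R\rho]\le e^{-R}$.*

*Proof.* Since $e^t\le1+2t$ on $[0,1]$, we have $\mathbb Ee^{Z/\rho}\le e^{2\mathbb EZ/\rho}$. Apply Markov's inequality. ∎

### A.1 Proof of Theorem 4.1

We have $4k\le q\le5N_j^{1/j}$ and $q^j\ge n$. Each hidden layer has $Bq^j$ neurons, and each layer has at most $B^2q^{j+1}$ edges. This gives the bounds on width and size.

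Extend the ticket by $2j$ initial layers that copy the input, so that its own layers are numbered $2j+1,\dots,2j+L$. Above its output add a chain of $j-1$ dummy vertices. Define maps $h_l$ from layer $l$ to $[q]$ as follows. For $l\le j$, let $(h_j(i),\dots,h_1(i))$ be the word of input $i$. For $l>j$, choose all values independently and uniformly.

For $1\le l\le L+2j$ and $c\in[q]^j$, let $A_l(c)$ be the set of endpoints $a_l$ of the paths $a_{l+j-1},\dots,a_l$ in which each vertex reads the next and
$$\big(h_{l+j-1}(a_{l+j-1}),\dots,h_l(a_l)\big)=c.$$
For $l\ge2$ the definition gives
$$a\in A_l(c_1,\dots,c_j)\text{ and }a\text{ reads }b\ \Longrightarrow\ b\in A_{l-1}(c_2,\dots,c_j,h_{l-1}(b)).\tag{3}$$

We now bound $|A_l(c)|$. Suppose $l>j$, and let $s_i$ be the number of endpoints after the first $i$ symbols are matched. Reveal the hashes from the top down. By Lemma A.1, each of the inequalities
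$$s_1\le2n/q+R,\qquad s_{i+1}\le2ks_i/q+R$$
fails with probability at most $e^{-R}$. Since $2k/q\le1/2$, they give $s_j\le2^jN_j/q^j+2R\le1+2R$.

If $l\le j$, the paths lie in the copying layers. The $j-l+1$ deterministic symbols leave at most $q^{l-1}$ inputs. Each matches the remaining symbols independently with probability $q^{-(l-1)}$. So $|A_l(c)|\le2+R$ except with probability $e^{-R}$.

There are at most $j(L+2j)q^j=e^R/2$ events. Hence some choice of hashes has $|A_l(c)|\le B/2$ for all $l$ and $c$.

Place a clone of every $a\in A_l(c)$ in bucket $c$ of hidden layer $l$. In a copying layer a clone is the pair $\sigma(x_i),\sigma(-x_i)$, whose difference is $x_i$. In a ticket layer it is one neuron.

The clones in the first layer read their inputs. By (3), every other clone can read a clone of each vertex that its original reads, and so can the output. Copy the weights and biases of the ticket, and set all other weights to zero. By induction on the layer, the output is $f$. ∎

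### A.2 The Hard Tasks

In Sections A.2–A.4 we assume the hypotheses of Theorem 4.2. Let $C=\lceil100L\ln n\rceil$, and let $m$ be the largest multiple of $C^4$ that is at most $n/C^5$. Put
$$d=\lfloor k/4\rfloor,\qquad\kappa=d/C,\qquad t_0=\lceil\log_\kappa m\rceil,\qquad H=10t_0.$$
The hypotheses give
$$C\ge1000,\quad L\le C/100,\quad e^{-C}\le n^{-100},\quad\kappa\ge k/C^2\ge C^{48},\quad m\ge n/C^6\ge n^{0.9}.$$
Also $\kappa\ge k^{0.96}$ and $\log_kn\ge3$. So $t_0\le1.4\log_kn$ and $H+2\le L/(\tau+1)$.

**The graph.** There are $L$ *levels*, each with vertex set $[m]$. Every vertex $a$ of level $l+1$ has $d$ *slots*. Slot $r$ points to an independent uniform vertex $G_l(a,r)$ of level $l$. Let $P^h(a,b)$ be the probability that a walk from $a$ along uniformly chosen slots is at $b$ after $h$ steps.

**Lemma A.2.** *With probability at least $1-n^{-2}$, the following hold at all levels.*

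*(G1) $P^h(a,b)\le\kappa^{-h}+4/m$ for all $a,b,h$. In particular, at most $2C$ slots of $a$ point to any one vertex.*

*(G2) For $a\ne a'$, at most $2C$ slots of $a$ point to vertices to which $a'$ also points.*

*Proof.* Given the first $h$ levels of slots, $P^{h+1}(a,b)$ has mean $1/m$. It is a sum of independent terms bounded by $\max_{b'}P^h(a,b')/d$. By Lemma A.1 it is at most $2/m+\max_{b'}P^h(a,b')/\kappa$, except with probability $e^{-C}$. Induction gives (G1).

The count in (G2) has conditional mean at most $d^2/m\le1$, so Lemma A.1 applies again. A union bound finishes the proof. ∎

**The data.** Split $[m]$ into $C^4$ groups of equal size. For each $a\le mL$, fix a set $\mathcal P_a$ consisting of one pair of indices from each group, so that no pair is used twice. This is possible because $\binom{m/C^4}2\ge mL$. For $l<L$ and $a\le m(L-l)$, define
$$\psi^l_a(z)=\sum_{\{i,i'\}\in\mathcal P_a}\sigma(z_i+z_{i'})+\mathbf 1_{\{a\le m\}}\sum_{r=1}^d\sigma\big(z_{G_l(a,r)}\big),\qquad z\in\mathbb R^m.$$

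Let $T$ be sufficiently large as a function of $n$ alone, and put $\eta=e^{-6T}$. Draw $z^1,\dots,z^L\in\mathbb R^m$ with independent coordinates. Each coordinate has a uniform sign and, independently, a magnitude $e^{-T\xi}$.

- With probability $1/C$ the coordinate is *loud*, and $\xi$ is uniform on $[0,1]$.
- Otherwise it is *quiet*, and $\xi$ is uniform on $[2,3]$.

Set
$$x^L=z^L,\qquad x^l=\big(z^l,\ \psi^l(z^l)+\eta\,x^{l+1}\big)\in[-n,n]^{m(L-l+1)}.\tag{4}$$
The task of $G$ has input $x^1$, padded with zeros, and label $y=\operatorname{sign}z^L_1$.

**The ticket.** Hidden layer $l$ contains the units $\sigma(z^l_i)$, the pair units of $\psi^l$, and the units $\sigma(x^l_a+n)$ for $a>m$. These number at most $(C^4+2)mL\le n$.

By (4), each coordinate of $x^{l+1}$ is an affine function of at most $1+C^4+d$ of these units. A unit of the next layer uses at most two coordinates, so its fan-in is at most $k$. The output is $z^L_1$. Thus an $(n,k,L)$-ticket solves the task.

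### A.3 Accurate Networks Contain Clones

A *cover* of $G$ in $M$ matches $H+1$ consecutive layers of $M$ with $H+1$ consecutive levels of $G$, in order. It tags some neurons of each layer by vertices of the matching level, with at most one tag per neuron, subject to two conditions.

- Some neuron of the top layer is tagged.
- Above the bottom layer, a neuron with tag $a$ *serves* all but at most $3d/C$ slots of $a$. It serves a slot if it reads a neuron tagged by the vertex to which the slot points.

**Lemma A.3.** *Suppose that $G$ satisfies (G1) and (G2), and that $M$ has depth at most $L+\tau$ and at most $n^3$ neurons. If $\operatorname{acc}(M)>\frac12+\frac1n$ on the task of $G$, then $M$ contains a cover of $G$.*

*Proof.* Fix weights with accuracy above $\frac12+\frac1n$. Given $z^1,\dots,z^{l-1}$, let $\mathcal X_l$ be the set of inputs obtained from (4) as $x^l$ ranges over its whole box. These cells are nested, and each is parametrized affinely by $x^l$.

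A neuron is *settled* at level $l$ if the sign of its pre-activation, in $\{-1,0,1\}$, is constant on $\mathcal X_l$. Let $\lambda_l$ be the first hidden or output layer with an unsettled neuron, and let $\lambda_l=\infty$ if there is none. The pre-activations in layer $\lambda_l$ are affine in $x^l$.

Fix $l<L$, condition on $z^1,\dots,z^{l-1}$ with $\lambda_l<\infty$, and write $z=z^l$. Consider an affine function $g$ of $x^l$ with constant term $\beta_0$ and gradient $(\beta,b)$, where $\beta\in\mathbb R^m$. Since $\psi^l$ is positively homogeneous, on $\mathcal X_{l+1}$ we have
$$g=\beta_0+\sum_{i=1}^m\gamma_iz_i+\eta\langle b,x^{l+1}\rangle,\qquad\gamma_i=\beta_i+\sum_ab_a\,\partial_i\psi^l_a(z).\tag{5}$$
The last term of $g$ has absolute value at most $\eta n^2\|b\|$. The definition of $\psi^l$ gives three facts.

- (F1) $\sum_a|\partial_i\psi^l_a|\le n^2$, so $|\gamma_i-\beta_i|\le n^2\|b\|$.
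- (F2) $\gamma_i$ depends only on the coordinates in the group of $i$. If $i$ is loud, it does not depend on quiet signs.
- (F3) If $\{i,i'\}\in\mathcal P_a$ and $|z_{i'}|>|z_i|$, then flipping the sign of $z_{i'}$ changes $\gamma_i$ by $\pm b_a$.

In Steps 0–3 we discard at most $n^5$ events, each of probability at most $e^{-C}$.

*Step 0: generic magnitudes.* Consider the pre-activations of layer $\lambda_l$, and those of layer $\lambda_l+1$ under every on/off pattern of layer $\lambda_l$. Let $\Gamma$ contain all their nonzero coefficients $\beta_0,\beta_i$ and all possible nonzero values of their $\gamma_i$. This set is determined before $z$ is drawn, and its size is bounded in terms of $n$.

Put $z_0=1$. We require that for all $\gamma,\gamma'\in\Gamma$ and all distinct $i,i'\in\{0,\dots,m\}$, the numbers $|\gamma z_i|$ and $|\gamma'z_{i'}|$ differ by a factor of more than $8n$. Each requirement fails with probability at most $2\ln(8n)/T$. For large $T$, the probability that any fails is at most $e^{-C}$. So in a nonempty sum of such terms with distinct indices, one *dominant* term is at least eight times the sum of the absolute values of the others.

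By Lemma A.1 we may also assume that every $\mathcal P_a$ has at least $2C$ pairs with both members quiet. Using (G1), we may assume that every vertex has at most $2d/C+2C^2$ slots pointing to loud coordinates.

*Step 1: layer $\lambda_l$ becomes settled.* Let $g$ be the pre-activation of a neuron $u$ in this layer, and choose $a$ with $|b_a|=\|b\|$. In each group, both members of the pair from $\mathcal P_a$ are loud with probability $C^{-2}$. In that case, by (F3), the smaller member $i$ has $|\gamma_i|\ge\|b\|/2$ with probability at least $1/2$.

The $C^4$ groups are independent by (F2). So, except with probability $e^{-C}$, some loud $i$ has $|\gamma_iz_i|\ge e^{-T}\|b\|/2$.

By (5) and (F1), throughout $\mathcal X_{l+1}$ the function $g$ differs by at most $2n^3e^{-2T}\|b\|$ from
$$\beta_0+\sum_{i\text{ loud}}\gamma_iz_i+\sum_{i\text{ quiet}}\beta_iz_i.\tag{6}$$
Hence $g$ has the sign of the dominant term of (6). If all the terms vanish, then $b=0$ and $g=0$. Thus $u$ is settled at level $l+1$, and
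$$\lambda_{l+1}>\lambda_l.$$

If the dominant term is $\beta_iz_i$ with $i$ quiet, tag $u$ by $i$. The tags, and all events discarded so far at this level, depend only on the magnitudes and the loud signs. Given these, the sign of an untagged neuron is fixed. The sign of a neuron with tag $i$ flips with $z_i$ and depends on nothing else. In particular, tagged neurons are unsettled at level $l$.

*Step 2: tagged neurons have focused gradients.* For a vector $\theta$, let
$$J_i(\theta)=\{a:|\theta_a|\ge|\theta_i|/n^3\}.$$
Call $\theta$ *$i$-focused* if $0<\|\theta\|\le e^T|\theta_i|$ and $|J_i(\theta)|\le C^2$.

Suppose that $u$ has tag $i$. Comparing $\beta_iz_i$ with the other terms of (6), and using (F1), gives
$$\|b\|\le2e^{-T}|\beta_i|,\qquad|\beta_{i'}|\le3n^2e^{-T}|\beta_i|\ \ (i'\text{ loud}),\qquad|\beta_{i'}|\le e^T|\beta_i|\ \ (i'\text{ quiet}).$$
So $J_i(\beta,b)$ consists of quiet coordinates of $z$. For each pair $(u,i)$, this set is determined before $z$ is drawn. If it has more than $C^2$ elements, they are all quiet with probability at most $(1-1/C)^{C^2}\le e^{-C}$. We may therefore assume that a neuron with tag $i$ has an $i$-focused gradient.

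*Step 3: an unsettled neuron must read tagged neurons.* Let $v$ be in layer $\lambda_l+1$, and let $I_v$ be the set of tags that it reads. Condition on the magnitudes, the loud signs, and the signs in $I_v$. The remaining signs are still independent and uniform.

By Step 1, this fixes the on/off pattern of the neurons that $v$ reads. Its pre-activation on $\mathcal X_{l+1}$ is therefore given by (5) with fixed $(\beta_0,\beta,b)$, and its gradient in $x^{l+1}$ is $\eta b$.

If $v$ is unsettled at level $l+1$, then $b\ne0$ and $|\beta_0+\sum_i\gamma_iz_i|\le\eta n^2\|b\|$. By Step 0, each term of this sum is at most $2\eta n^2\|b\|$ in absolute value. Since $|z_i|\ge e^{-3T}$, we get
$$|\gamma_i|\le e^{-2T}\|b\|\quad\text{for all }i.\tag{7}$$

First suppose that $I_v$ is empty and $b\ne0$. Choose $a$ with $|b_a|=\|b\|$, and consider $2C$ quiet pairs of $\mathcal P_a$. By (F2) and (F3), (7) has probability at most $2^{-2C}\le e^{-C}$. So we may assume:

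**(I)** If $v$ is unsettled at level $l+1$, then $I_v\ne\emptyset$.

Next suppose that $b$ is $a$-focused with $a\le m$, and let $J=J_a(b)$. Call a vertex $i$ to which $a$ points *plain* if it is quiet, no other element of $J$ points to it, and it lies in no pair of $\mathcal P_{a'}$ for $a'\in J$. By Step 0, (G1) and (G2), at most $2d/C+2C^2+2C^3+4C^7$ slots of $a$ point to vertices that are not plain.

For a plain $i$, let $\mu_i\ge1$ be the number of slots of $a$ that point to it. By (F1), the rows outside $J$ contribute at most $|b_a|/n$ to $\gamma_i$. Since $\|b\|\le e^T|b_a|$, (7) forces
$$\big|\beta_i+\mu_ib_a\mathbf 1_{\{z_i>0\}}\big|<|b_a|/2.$$
At most one sign of $z_i$ satisfies this. Thus, if at least $2C$ plain vertices lie outside $I_v$, then (7) has probability at most $2^{-2C}$. Otherwise these vertices account for at most $4C^2$ slots. The slot counts add up to at most $3d/C$, so we may assume:

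**(II)** If $v$ is unsettled at level $l+1$ and its gradient in $x^{l+1}$ is $a$-focused, then it serves all but at most $3d/C$ slots of $a$.

*Step 4: conclusion.* Over all levels, the discarded events have probability at most $Ln^5e^{-C}\le1/n$. If $\lambda_L=\infty$, the prediction is determined by $z^1,\dots,z^{L-1}$, which are independent of $y$. The assumed accuracy therefore gives $\Pr[\lambda_L<\infty]>2/n$. So some outcome that was not discarded has
$$1\le\lambda_1<\dots<\lambda_L\le L+\tau.$$

At most $\tau$ of the increments exceed one. Hence some run of at least $L/(\tau+1)\ge H+2$ consecutive levels corresponds to consecutive layers. Drop its top level and keep the next $H+1$. By (I), the highest remaining layer has a tagged neuron. A tagged neuron is unsettled and focused by Steps 1 and 2, so (II) applies to it. The tags form a cover. ∎

### A.4 Masks That Contain Covers Are Large

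Fix a mask with at most $n^3$ neurons before drawing $G$. For $1\le i\le h\le L$, put
$$D=m\kappa^hd^{-i}C^{-20},\qquad D_0=md^{-i}C^{-2}.$$
Say that $u$ *reaches* $v$ if the mask has a downward path $u=v_0,\dots,v_h=v$ with $\prod_{r<h}\deg v_r\le D$. A uniform random walk down the mask follows such a path with probability at least $1/D$. So each $u$ reaches at most $D$ neurons.

Given a list $u_1,\dots,u_Q$ of neurons in one layer, call $v$ *crowded* if more than $D_0$ entries of the list reach it. There are at most $QD/D_0$ crowded neurons. These notions do not depend on $G$.

**Lemma A.4.** *With probability at least $1-n^{-2}$ over $G$, the following holds for all $i,h$, all such lists, and all vertices $a_1,\dots,a_Q$ of a common level above level $i$. There is a set $Z$ of at most $QC^2$ slots with the following property. For every uncrowded $v$ and every vertex $b$, fewer than $C$ distinct vertices $a_e$ satisfy both:*

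- *$u_e$ reaches $v$;*
- *some $i$-step walk from $a_e$ to $b$ avoids $Z$.*

*Proof.* Fix $i,h$, the level and the two lists. A *star* consists of an uncrowded $v$, of $C$ indices $e$ with distinct $a_e$ such that $u_e$ reaches $v$, and of a sequence in $[d]^i$ for each index. There are at most $n^3(m/C^2)^C$ stars. A star is *closed* if the $C$ walks that it specifies end at the same vertex.

Reveal these walks one at a time. Each starts at a new vertex and uses unrevealed slots until it meets an earlier walk. It meets one with probability at most $iC/m$. So the expected number of closed stars is
$$\mu\le n^3(m/C^2)^C(iC/m)^{C-1}\le n^4e^{-C}\le n^{-96}.$$

The event that a star is closed is a disjoint union of events that specify the slots used and their values. Such events are independent when they concern disjoint sets of slots. Hence the probability that there are $Q$ closed stars using pairwise disjoint slots is at most $\mu^Q$.

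For each $Q$ there are at most $n^{4Q+1}$ choices of the fixed data. So, with the stated probability, no choice has $Q$ such stars. Let $Z$ be the set of slots used by a maximal disjoint family of closed stars. Then $|Z|\le QCL\le QC^2$, and every closed star uses a slot of $Z$. This is the claim. ∎

**The walk on a cover.** Start at a tagged neuron $X_0$ of the top layer. At each step choose a served slot uniformly, and move to a fixed neuron that is read and has the required tag. This is a Markov chain $X_0,\dots,X_H$. Let $Y_t$ be the tag of $X_t$.

Each slot is chosen with probability at most $1/((1-3/C)d)$, and $(1-3/C)^{-L}\le2$. So (G1) gives
$$\Pr[Y_t=a]\le\frac{10}m\quad(t\ge t_0),\qquad\Pr[X_{s+h}=v\mid X_s=u]\le10\kappa^{-h}\quad(\kappa^h\le m).\tag{8}$$
For a function $V$ of the walk, write $p(V)$ for the probability of its observed value under this chain. Thus $p(V)$ is itself a random variable.

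**Lemma A.5.** *Suppose that $G$ satisfies the conclusions of Lemmas A.2 and A.4, and fix a cover. Let $s\ge t_0$, $1\le i\le h$, $t=s+h\le H$ and $\kappa^h\le m$. Put $\Omega=(X_t,Y_{s+i})$. Then, with probability at most $C^{-3}$, all of the following hold:*

*(W1) $p(\Omega)\ge C^{14}/(m\kappa^{h+1})$;*

*(W2) $p(Y_s,\Omega)\le C^{-6}p(\Omega)$ and $p(X_t)\le C^6p(\Omega)$;*

*(W3) $\prod_{r=s}^{t-1}\deg X_r\le D$.*

*Proof.* Suppose not. At most $C$ dyadic intervals cover the range allowed by (W1). So for some $\pi\ge C^{14}/(m\kappa^{h+1})$, the set $\mathcal B$ of trajectories from time $s$ to time $t$ that satisfy (W2), (W3) and $p(\Omega)\in[\pi,2\pi]$ has probability at least $C^{-4}$.

Put $\rho=10\kappa^{-h}$ and $Q=\lceil C^7\rho/\pi\rceil$. By (8), $\pi\le10/m\le\rho$, and hence
$$Q\le2C^7\rho/\pi\le20md/C^8.$$

Sample $u_1,\dots,u_Q$ independently from the law of $X_s$. Let $\widehat\Pr$ be the law of the walk started at time $s$ from a uniformly chosen entry. The function $p$ still refers to the original law.

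With probability at least $C^{-4}/2$ we have $\widehat\Pr[\mathcal B]\ge C^{-4}/2$. Lemma A.1 and (8) show that, except with probability $n^6e^{-C}$,
$$\begin{aligned}\widehat\Pr[Y_r=a]&\le20/m+C/Q,\\ \widehat\Pr[X_t=v]&\le2\Pr[X_t=v]+C^{-6}\pi,\\ \widehat\Pr[Y_s=a,\Omega=\omega]&\le2\Pr[Y_s=a,\Omega=\omega]+C^{-6}\pi\end{aligned}$$
for all $r\in[s,t]$, $a$, $v$ and $\omega$. Fix a sample with all these properties. Apply Lemma A.4 to it and its tags, and split $\mathcal B$ into three parts.

1. *The walk uses a slot of $Z$.* At any step, a given slot is chosen with probability at most $2/d$. So this part has $\widehat\Pr$-mass at most
$$QC^2\Big(\frac{20}m+\frac CQ\Big)\frac2d\le800C^{-6}+\frac{2C^3}d\le C^{-5}.$$

2. *The walk ends at a crowded neuron.* By (W2), each endpoint that occurs in $\mathcal B$ has mass at most $5C^6\pi$. So this part has mass at most $5C^6\pi QD/D_0\le100C^{-5}$.

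3. *Neither occurs.* By (W3), $X_s$ reaches $X_t$. There are at most $1/\pi$ possible values of $\Omega$. By Lemma A.4, each occurs with fewer than $C$ values of $Y_s$. By (W2), each such pair has mass at most $5C^{-6}\pi$. So this part has mass at most $5C^{-5}$.

The total is at most $106C^{-5}<C^{-4}/2$, a contradiction. ∎

Put $\Phi_j=(m\kappa^{j-1})^{1+1/j}=m\kappa^j(m/\kappa)^{1/j}$.

**Lemma A.6.** *Suppose that $G$ satisfies the conclusions of Lemmas A.2 and A.4. If $M$ has width $N$ and contains a cover, then some $j\ge1$ satisfies $N\ge m\kappa^{j-1}/C^{16}$ and $|M|\ge\Phi_j/C^{37}$.*

*Proof.* We have $\mathbb E\sum_t\deg(X_t)/p(X_t)\le|M|$, and $\Pr[p(X_t)<1/(4LN)]\le1/(4L)$ for each $t$. There are at most $L^3\le C^3/10^6$ events of the kind in Lemma A.5. So some trajectory avoids all of those events and satisfies, for all $t$,
$$\deg X_t\le4|M|\,p(X_t),\qquad p(X_t)\ge1/(4LN).$$
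Fix this trajectory.

For $t\ge t_0$, let $j_t$ be the least $j\ge1$ with $p(X_t)\ge C^{15}/(m\kappa^j)$. Then $p(X_t)\le C^{15}/(m\kappa^{j_t-1})$, where for $j_t=1$ we use (8). Therefore
$$|M|\ge C^{-16}m\kappa^{j_t-1}\deg X_t,\qquad N\ge C^{-16}m\kappa^{j_t-1}.\tag{9}$$
It suffices to prove the size bound with an index $j$ that is at most some $j_t$.

Start at $t=H-1$. By (8), $\deg X_t\ge\kappa/10$, so $|M|\ge m\kappa^{j_t}/C^{17}$. If $\kappa^{j_t}>m$, we are done with $j=1$. Let $j^\circ=\lceil\sqrt{t_0}\rceil$. Since $\Phi_{j^\circ}\le m\kappa^{2j^\circ}$, we are also done if $j_t\ge2j^\circ$. So assume that $\kappa^{j_t}\le m$ and $j_t<2j^\circ$.

Write $j=j_t$. We distinguish two cases.

*Case 1: $p(Y_{t-j+1},X_t)\le C^{-6}p(X_t)$.* Then $j\ge2$, because $X_t$ determines $Y_t$. Take $h=i=j-1$ and $s=t-h$. Here $p(\Omega)=p(X_t)$, so (W1) and (W2) hold. Hence (W3) fails, and the product of the $j-1$ degrees exceeds $mC^{-(j-1)-20}$. Some $r\in[t-j+1,t)$ has
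$$\deg X_r\ge C^{-21}m^{1/(j-1)}.$$

*Case 2: otherwise.* Take $h=j$, $i=1$ and $s=t-j$. Then $p(\Omega)>C^{-6}p(X_t)\ge C^9/(m\kappa^j)$, which gives (W1). By (8), $p(Y_s,\Omega)\le100/(m\kappa^j)$, so (W2) holds as well. Hence the product of the $j$ degrees exceeds $m\kappa^{j-1}C^{-21}$. Some $r\in[t-j,t)$ has
$$\deg X_r\ge C^{-21}(m\kappa^{j-1})^{1/j}.$$

If $j_r\ge j$, then (9) at time $r$ gives $|M|\ge\Phi_{j-1}/C^{37}$ in Case 1 and $|M|\ge\Phi_j/C^{37}$ in Case 2. If $j_r<j$, repeat the argument at time $r$.

The index decreases strictly, so this process ends. The total length of the windows is at most $\sum_{j<2j^\circ}j\le8t_0$. Thus every window starts at a time at least $H-1-8t_0\ge t_0$, as Lemma A.5 requires. ∎

### A.5 Proof of Theorem 4.2

Take the task of a random graph $G$. If $|M|>n^2$, then (a) holds with $j=1$. Otherwise delete the hidden neurons that have no path to the output, which leaves at most $n^3$ neurons.

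With probability at least $1-1/n$, the graph satisfies the conclusions of Lemmas A.2 and A.4. If (b) fails, then $\operatorname{acc}(M)>\frac12+\frac1n$ for one such graph. Lemmas A.3 and A.6 then provide an index $j$. Since $m\kappa^{j-1}\ge N_j/C^{2j+4}$, the width is at least $N_j/C^{2j+20}$ and the size is at least $S_j/C^{4j+45}$. As $\Lambda=C^{50}$, (a) holds. ∎

### A.6 Proof of Theorem 4.3 and Equation (2)

For fixed $j$, (1) gives $S_j=n^{1+j\alpha+(1-\alpha)/j+o(1)}$. The exponent is convex in $j$. So its minimum, restricted or not, is attained at some $j\le\lceil\alpha^{-1/2}\rceil$. Theorem 4.1 with this $j$ gives the upper bounds.

For the lower bound, let $\alpha\le1/3$. Theorem 4.2 applies for large $n$, with $\Lambda=n^{o(1)}$. If no mask of a data-free method satisfies (a), then averaging (b) gives a task on which the method succeeds with probability at most $1/n$. So some mask of a successful method satisfies (a).

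We have
$$S_j/\Lambda^j=n(k/\Lambda)^j(n/k)^{1/j}.\tag{10}$$
This exceeds $n^2$ for $j\ge2/\alpha$. For smaller $j$ it equals $S_jn^{-o(1)}$. Moreover, $N_j/\Lambda^j$ increases with $j$, so the width limit excludes every $j$ with $1+(j-1)\alpha>\omega$. This proves both lower bounds.

For $\alpha>1/3$, use tickets of fan-in $\lfloor n^{1/3}\rfloor$. The depth condition of Theorem 4.2 holds because $L\ge50(\tau+1)$, and $e(\alpha)=e(1/3)=2$.

Finally, by the AM–GM inequality, (10) is at least $n\exp\big(2\sqrt{\ln(k/\Lambda)\ln(n/k)}\big)$ for every $j$. Together with Theorem 4.1 for $j=\lceil\sqrt{\log_kn}\rceil$, this gives (2). ∎

### A.7 Proof of Theorem 5.1

The dense network has at most $n^3$ neurons. Fix $G$ satisfying (G1) and (G2).

Consider nonempty tagged sets $U$ and $V$ in consecutive layers, matched with consecutive levels, with $U$ above $V$. Call $(u,v)\in U\times V$ *consistent* if the tag of $u$ points to the tag of $v$. Let $K$ be the number of consistent pairs, and let $\delta$ be the edge probability between the two layers. By Lemma A.1,
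$$\#\{\text{consistent pairs that are edges}\}\le2\delta K+C(|U|+|V|),\tag{11}$$
except with probability $e^{-C(|U|+|V|)}$. For given $|U|+|V|$ there are at most $n^{4(|U|+|V|)+1}$ choices. So (11) holds for all of them with probability at least $1-n^{-2}$.

Assume this, and suppose that $\operatorname{acc}(M)>\frac12+\frac1n$. Lemma A.3 gives a cover, and its walk satisfies (8).

With probability at least $3/4$, we have $p(X_t)\ge n^{-3}$ for all $t$. Since $\kappa^{-9t_0/2}<n^{-3}$, some $t\in[t_0,H)$ then has $p(X_{t+1})\ge p(X_t)/\sqrt\kappa$. There are at most $C^2/2$ choices of $t$ and of dyadic intervals for these two probabilities. Hence there are $t$, $\pi$ and $\pi'\ge\pi/(2\sqrt\kappa)$ such that
$$\Pr[X_t\in U,\ X_{t+1}\in V]\ge C^{-2}.$$
Here $U$ consists of the neurons with probability in $[\pi,2\pi]$ at time $t$, and $V$ of those with probability in $[\pi',2\pi']$ at time $t+1$.

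By (8), each edge from $U$ is traversed with probability at most $20\pi/\kappa$. So the left side of (11) is at least $\kappa/(20C^2\pi)$. The term $C(|U|+|V|)\le3C\sqrt\kappa/\pi$ is less than half of this.

Also by (8), each tag occurs at most $10/(m\pi')$ times in $V$, so $K\le10d/(m\pi\pi')$. Thus (11) gives $\delta\ge m\pi'/(800C^3)$.

The upper layer has at least $m/10$ neurons, and the lower layer has at least $|V|\ge1/(2C^2\pi')$. Therefore
$$\mathbb E|M|\ge\frac{m^2}{16000\,C^5}\ge\frac{n^2}\Lambda,$$
contrary to the hypothesis. The excluded events have total probability at most $2n^{-2}\le1/n$. ∎
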